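\documentclass[pra,amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rd}{\mathsf{R}}
\newcommand{\Shift}{\operatorname{Shift}}
\newcommand{\ad}{\operatorname{ad}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Binary Lattice Random Walks of Arbitrary Weak Order\\ for Hypoelliptic Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct lattice random walk discretisations of every weak order for stochastic differential equations (SDEs), using one-bit increments on a fixed lattice of spacing $\Theta(\sqrt{\delta_t})$. The scheme of Duffield, Aifer, Melanson, Belateche and Coles has weak order 1 on such a lattice, and needs diagonal diffusion with noise in every coordinate that has drift. Our walk remembers two earlier positions and two labels from a finite set. It handles dense, state-dependent and degenerate diffusion under H\"ormander's condition, allows superlinear coefficients, and is accurate at every step after a vanishing initial layer. For polynomial coefficients, H\"ormander's condition is also necessary for an estimate of this kind. Without it we obtain order 1, which is then optimal in general.
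\end{abstract}

\maketitle

\section{Introduction}

Stochastic differential equations (SDEs) are simulated on a large scale in molecular dynamics, statistics and generative modelling. Standard integrators treat the state as a vector of real numbers. Duffield et al.~\cite{duffield} proposed instead a lattice random walk (LRW), in which each coordinate moves by at most one site per step. The state is then an integer counter driven by random bits, which suits stochastic computing hardware.

Their main theorem gives weak order 1 when the spatial stepsize $\delta_x$ is comparable to the square root of the temporal stepsize $\delta_t$ and the diffusion matrix is diagonal. They leave open weak order 2, even for constant scalar diffusion, and the treatment of dense state-dependent diffusion. Their probabilities are also invalid in a coordinate with drift but no noise, such as the position in underdamped Langevin dynamics.

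Rounding a high-order integrator to the lattice does not solve these problems. A single unbiased rounding adds variance of order $\delta_x^2=\Theta(\delta_t)$, so it already reduces the order to 1. This variance must be taken back out, including in directions where the SDE has no noise from which to subtract it.

We show that a small discrete memory makes this possible. The resulting walk has the following properties.
\begin{itemize}
\item \textbf{Arbitrary weak order.} For any prescribed $p$ the error is $O(\delta_t^p)$, simultaneously at all steps after an initial layer of vanishing duration.
\item \textbf{Binary increments.} Each coordinate moves by $\pm\delta_{x,i}$ according to its own biased coin. Any $\delta_x=\Theta(\sqrt{\delta_t})$ is allowed, whatever the value of $p$.
\item \textbf{Dense and degenerate diffusion.} H\"ormander's condition suffices, and the coefficients need not be globally Lipschitz.
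\item \textbf{Matching obstructions.} Neither H\"ormander's condition nor the memory can simply be dropped.
\end{itemize}

Section~\ref{sec:walk} defines the walk and states the results, and Section~\ref{sec:related} places them in the literature. Section~\ref{sec:adv} covers cost and examples, and Section~\ref{sec:disc} covers limitations and open questions. The longer proofs are in the appendices.

\section{Lattice Random Walk with Memory}\label{sec:walk}

Fix $T>0$ and consider
\begin{equation}\label{eq:sde}
dX=f(X,t)\,dt+\sum_{a=1}^q\sigma_a(X,t)\,dw^a,\qquad X(0)\in\R^d,
\end{equation}
where $\sigma_1,\dots,\sigma_q$ are the columns of the diffusion matrix $\sigma$. Our standing assumption is the following.

\medskip\noindent\textbf{(A)} $f$ and $\sigma$ are smooth on $\R^d\times[0,T+1]$. They and all their derivatives grow at most polynomially in $x$, uniformly in $t$. For every $b>0$ there is $C_b$ such that, everywhere and for all $\xi\in\R^d$,
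\begin{equation}\label{eq:mono}
\xi\cdot(\nabla f)\xi+b\sum_{a=1}^q|(\nabla\sigma_a)\xi|^2\le C_b|\xi|^2 .
\end{equation}
Inequality~\eqref{eq:mono} holds, for instance, if $f$ is one-sided Lipschitz and $\sigma$ is Lipschitz.

The Stratonovich vector fields of~\eqref{eq:sde} on space-time are
\[
V_a=\sigma_a\cdot\nabla\quad(1\le a\le q),\qquad V_0=\partial_t+\Big(f-\tfrac12\sum_{a=1}^qV_a\sigma_a\Big)\cdot\nabla .
\]
The \emph{weight} $\|I\|$ of a word $I=(i_1,\dots,i_l)$ in the letters $0,\dots,q$ is its length plus its number of zeros. Put $V_I=V_{i_1}\cdots V_{i_l}$ and, for nonempty $I$, $V_{[I]}=[V_{i_1},[V_{i_2},\dots,V_{i_l}]\cdots]$. If $I\ne(0)$, then $V_{[I]}$ has no time component and we regard it as $\R^d$-valued. We use H\"ormander's condition in the following form.

\medskip\noindent\textbf{(H)} There are an integer $r\ge1$ and constants $c>0$, $\mu\ge0$ such that, for all $x,t,\xi$,
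\[
\sum_{1\le\|I\|\le r,\ I\ne(0)}\big(V_{[I]}(x,t)\cdot\xi\big)^2\ge c\,(1+|x|)^{-\mu}|\xi|^2 .
\]
Uniformly elliptic equations satisfy (H) with $r=1$.

Fix any $\kappa\ge1$. The stepsizes are only required to satisfy
\begin{equation}\label{eq:dx}
\kappa^{-1}\sqrt{\delta_t}\le\delta_{x,i}\le\kappa\sqrt{\delta_t},\qquad 1\le i\le d .
\end{equation}
Products with $\delta_x$ are elementwise. The lattice is $o+\delta_x\Z^d$, with arbitrary origin $o$. At step $n$ our walk lies in the parity class
\[
\Gamma_n=o+\delta_x\big(n(1,\dots,1)+2\Z^d\big).
\]
Let $\Rd_n(v)$ denote stochastic rounding of $v\in\R^d$ to $\Gamma_n$. It sends each coordinate independently to one of its two neighbouring values, in such a way that $\E\,\Rd_n(v)=v$.

\paragraph*{The binary update.}
The walk follows a moving target. Let $v$ and $v'$ be the targets at steps $n$ and $n+1$, and let $F(s)=\min\{\max\{s,0\},1\}$. Independently in each coordinate, set $x_{n+1}=x_n+\delta_x$ with probability
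\begin{equation}\label{eq:prob}
p_+=\frac{F(\beta')-F(\beta)}{1-|\beta|},\qquad \beta=\frac{v-x_n}{2\delta_x},\qquad\beta'=\frac{v'-x_n+\delta_x}{2\delta_x},
\end{equation}
and $x_{n+1}=x_n-\delta_x$ otherwise. The choice $v=x_n$, $v'=x_n+\delta_tf$ recovers the binary LRW of~\cite{duffield}.

\begin{lemma}[Tracking]\label{lem:track}
Suppose that $x_n$ has the law of $\Rd_n(v)$ and that $|v'-v|\le\delta_x$ in each coordinate. Then $p_+\in[0,1]$ almost surely, and $x_{n+1}$ has the law of $\Rd_{n+1}(v')$.
\end{lemma}
\begin{proof}
By independence we may take $d=1$. For $x\in\Gamma_n$, define $\beta,\beta'$ with $x$ in place of $x_n$. Then $\Prob[x_n>x]=F(\beta)$ and $\Prob[x_n=x]=F(\beta+1)-F(\beta)=(1-|\beta|)_+$. Since $\beta\le\beta'\le\beta+1$, we get $p_+\in[0,1]$ and
\[
\Prob[x_{n+1}>x-\delta_x]=F(\beta)+\big(F(\beta')-F(\beta)\big)=\Prob[\Rd_{n+1}(v')>x-\delta_x].\qedhere
\]
\end{proof}

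It remains to choose the targets. Given an integer order $p\ge1$, let $B$ be the smallest even integer with $B\ge\delta_t^{-r/(r+1)}$, and put
\begin{equation}\label{eq:params}
m=2p(r+1)+1,\qquad L=rm,\qquad\tau=B\delta_t,\qquad\rho=\sqrt\tau,\qquad s_j=j\tau .
\end{equation}
We group the steps into blocks of length $B$. Each block lasts for time $\tau=\Theta(\delta_t^{1/(r+1)})$.

\paragraph*{Nodes.}
Let $\mathcal A$ be the algebra of noncommutative real polynomials in $e_0,\dots,e_q$, with words of weight greater than $L$ set to zero. Write $S^I$ for the coefficient of the word $I$ in $S\in\mathcal A$. The dilation $D_\theta$ multiplies $S^I$ by $\theta^{\|I\|}$. A piecewise linear space-time path with increments $(t_i,b_i)\in(0,\infty)\times\R^q$ has \emph{signature}
\begin{equation}\label{eq:sig}
\prod_i\exp\Big(t_ie_0+\sum_{a=1}^qb_i^ae_a\Big),
\end{equation}
whose coefficients are its iterated integrals. Let $\Sigma$ be the set of these signatures with duration $\sum_it_i=1$. Choose $S_1,\dots,S_K\in\Sigma$ and probabilities $\lambda_1,\dots,\lambda_K>0$ such that
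\begin{equation}\label{eq:cub}
\sum_k\lambda_kS_k=\exp\Big(e_0+\tfrac12\sum_{a=1}^qe_a^2\Big),\qquad\operatorname{span}\{S_1,\dots,S_K\}=\operatorname{span}\Sigma .
\end{equation}
This is a cubature formula on Wiener space~\cite{lyons} with an extra spanning property. It exists by Lemma~\ref{lem:cub} and depends only on $q$ and $L$.

For a base point $(z,s)$ and $\theta\in[0,1]$ define
\begin{equation}\label{eq:nodes}
S_{kk'}(\theta)=\big(D_{\sqrt{1+\theta-\theta^2}}\,S_k\big)\big(D_\theta S_{k'}\big),\qquad
y_{kk'}(\theta)=z+\sum_{1\le\|I\|\le L}\rho^{\|I\|}S_{kk'}(\theta)^I\,c_I(z,s).
\end{equation}
Here $c_I=V_Ix$ is $V_I$ applied to the coordinate map. It may be replaced by the finite difference approximation of Section~\ref{sec:cost}. The node $y_k:=y_{kk'}(0)$ does not depend on $k'$.

The nodes $y_{kk'}(\theta)$ represent the solution from $(z,s)$ at time $s+(1+\theta)\tau$. We split the duration as $(1+\theta-\theta^2)+\theta^2$ so that they are Lipschitz in $\theta$, which lets a binary walk keep up with them.

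\paragraph*{Shifts.}
Next we move the nodes slightly, so that rounding restores their original moments. Let $\mathcal P_m$ be the polynomials on $\R^d$ of degree at most $m$. Take a step $n$, points $Y_1,\dots,Y_K$, and random vectors $\zeta_1,\dots,\zeta_K$ that describe earlier rounding errors. For $u=(u_1,\dots,u_K)\in(\R^d)^K$ the moment defect is
\[
\mathcal E(u)P=\sum_k\lambda_k\Big(\E\,P\big(\Rd_n(Y_k+\zeta_k+u_k)\big)-P(Y_k)\Big),\qquad P\in\mathcal P_m,
\]
where the rounding uses fresh randomness. Start from $u_k=-\E\zeta_k$ and repeat the following $m$ times. Solve the linear system
\begin{equation}\label{eq:iter}
\sum_k\lambda_k\nabla Q(Y_k)\cdot\nabla P(Y_k)=-\mathcal E(u)P\qquad\text{for all }P\in\mathcal P_m
\end{equation}
for $Q\in\mathcal P_m$, and replace each $u_k$ by $u_k+\nabla Q(Y_k)$. We call the output $\Shift_n(Y,\zeta)$.

To each base point we attach
\begin{equation}\label{eq:uz}
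u=\Shift_0\big((y_k)_k,0\big),\qquad \zeta_k\sim\Rd_0(y_k+u_k)-y_k .
\end{equation}

\paragraph*{The walk.}
Let $z_0=X(0)$ and $x_0=\Rd_0(z_0)$, so that $x_0=X(0)$ if we take $o=X(0)$. For $j\ge1$ the \emph{anchor} $z_j=x_{jB}\in\Gamma_0$ is the position at the start of block $j$. At the start of each block $j\ge0$, draw an independent label $k_j$ with law $\lambda$. Then make $B$ steps by~\eqref{eq:prob} with targets $v_{j,0},\dots,v_{j,B}$, defined as follows.
\begin{enumerate}
\item The endpoints are $v_{j,0}=z_j$ and $v_{j,B}=y_{k_j}+u_{k_j}$, computed at the base point $(z_j,s_j)$.
\item In block $0$ the other targets interpolate linearly.
\item For $j\ge1$ and $0<i<B$, use the \emph{previous} base point $(z_{j-1},s_{j-1})$ and the labels $k=k_{j-1}$, $k'=k_j$, and set
\begin{equation}\label{eq:target}
v_{j,i}=y_{kk'}(i/B)+(z_j-y_k)+\tilde u_k,\qquad
\tilde u=\Shift_{jB+i}\big((y_{lk'}(i/B))_l,(\zeta_l)_l\big).
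\end{equation}
\item Let $j_*$ be the first $j$ with $|z_j|>\rho^{-\eta}$, where $\eta>0$ is a small constant. In all blocks $j>j_*$, ignore the rules above and take $v_{j,i}=z_j$.
\end{enumerate}
The transition probabilities are thus functions of the step number, the current position, two anchors, two labels and one stopping bit. No hidden real-valued state evolves alongside the walk.

\subsection{Weak Convergence}

For a test function write $\|\varphi\|_{l,\nu}=\max_{|\alpha|\le l}\sup_x(1+|x|)^{-\nu}|\partial^\alpha\varphi(x)|$.

\begin{theorem}[Arbitrary weak order]\label{thm:main}
Assume (A) and (H), and let $p\ge1$ be an integer. There is $\eta>0$ with the following property. For every $X(0)$ and $\nu\ge0$ there are $C,\delta_0>0$ such that, for all $\delta_t\le\delta_0$, all $\delta_x$ satisfying~\eqref{eq:dx} and all origins $o$, the walk is well defined and
\begin{equation}\label{eq:main}
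\max_{n:\ \tau\le n\delta_t\le T}\big|\E[\varphi(x_n)]-\E[\varphi(X(n\delta_t))]\big|\le C\,\|\varphi\|_{m+1,\nu}\,\delta_t^{\,p}
\end{equation}
for every $\varphi\in C^{m+1}(\R^d)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

In particular, the error at $T=N\delta_t$ is $O(\delta_t^p)$. The central step of the proof is a Markov inequality on the nodes,
\[
\max_k|\nabla P(y_k)|\lesssim\rho^{-r}\max_k|P(y_k)|,\qquad P\in\mathcal P_m .
\]
Its exponent $r$ does not depend on the degree $m$. Since $\delta_x=\Theta(\rho^{r+1})$, rounding is a small relative perturbation of polynomials of any fixed degree, and the iteration~\eqref{eq:iter} contracts. This is why one lattice serves all orders.

\subsection{The H\"ormander Assumption}

Without (H), order 1 remains available for every diffusion matrix.

\begin{theorem}[Arbitrary diffusion matrices]\label{thm:general}
Assume only (A). There is a binary walk with update~\eqref{eq:prob}, whose anchors $z_1,z_2,\dots$ are stored on the finer grid $\delta_t^2\Z^d$, that satisfies~\eqref{eq:main} with $r=p=1$.
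\end{theorem}
\begin{proof}
See Appendix~\ref{app:deg}.
\end{proof}

Order 1 is optimal in this generality. If $\sigma=0$ and $X(T)$ is the centre of a lattice cell, then $\varphi(x)=|x-X(T)|^2$ has error at least $|\delta_x|^2/4$. More generally, for analytic coefficients any failure of the bracket condition limits the order.

\begin{theorem}[Order barrier]\label{thm:barrier}
Assume (A), and let $f,\sigma$ be real analytic in a space-time neighbourhood of $(X(0),0)$. Suppose that the vectors $V_{[I]}(X(0),0)$, $I\ne(0)$, span a space of dimension $d_0<d$. Fix $\gamma>0$ and an integer $l\ge0$. Then there is $c>0$ with the following property. For all small $\delta_t$, all $\delta_x$ satisfying~\eqref{eq:dx} and all $t\le\delta_t^\gamma$, there are an origin $o$ and a smooth $\varphi$ with $\|\varphi\|_{l,0}\le1$ such that
\[
\E[\varphi(Y)]-\E[\varphi(X(t))]\ge c\,\delta_t^{\,d/(d-d_0)}
\]
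for every random variable $Y$ with values in $o+\delta_x\Z^d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deg}.
\end{proof}

\begin{corollary}[Characterisation]\label{cor:iff}
Let $f,\sigma$ be time-independent polynomials satisfying (A). The following are equivalent.
\begin{itemize}
\item[(i)] The brackets $V_{[I]}$, $I\ne(0)$, span $\R^d$ at every point.
\item[(ii)] There is $\gamma\in(0,1)$ such that, for every $X(0)$ and $p$, there are $l,C$ with the following property. For all small $\delta_t$, every lattice $o+\delta_x\Z^d$ satisfying~\eqref{eq:dx} carries a process whose weak error is at most $C\|\varphi\|_{l,0}\delta_t^p$ at all grid times in $[\delta_t^\gamma,T]$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $G_r(x)$ be the matrix of the quadratic form in (H). Under (i), the algebraic sets $\{\det G_r=0\}$ decrease and have empty intersection. One of them is therefore empty, by Hilbert's basis theorem. A positive polynomial on $\R^d$ is bounded below by some $c(1+|x|)^{-\mu}$~\cite[Appendix A.2]{hormander}. As $G_r$ has polynomial entries, (H) follows, and Theorem~\ref{thm:main} gives (ii) for any $\gamma<1/(r+1)$.

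If (i) fails, start at a point where it fails. Apply Theorem~\ref{thm:barrier}, with exponent $\gamma/2$, at the first grid time in $[\delta_t^\gamma,T]$. This contradicts (ii) for $p>d$.
\end{proof}

\subsection{The Need for Memory}

Consider a rule whose probabilities depend only on the stepsizes and on the local values of $f,\sigma$ and their derivatives. Applied to Brownian motion, it has independent, identically distributed increments. An elementary moment computation then limits its order.

\begin{theorem}[Memoryless walks]\label{thm:memory}
Let $X$ be standard Brownian motion in $\R$. Let $x_n$ start at $0$ and have independent, identically distributed increments $\Delta\in\{-\delta_x,0,\delta_x\}$. If the weak error at $T=N\delta_t$ is $O(\delta_t^p)$ for $\varphi=x,\dots,x^6$, then $p\le2$. If $\Delta\in\{-\delta_x,\delta_x\}$, then $p\le1$.
\end{theorem}
\begin{proof}
Cumulants add, so the first six cumulants of $\Delta$ are those of $\mathrm N(0,\delta_t)$ up to $O(\delta_t^{p+1})$. Hence $\E\Delta^2$, $\E\Delta^4$, $\E\Delta^6$ equal $\delta_t$, $3\delta_t^2$, $15\delta_t^3$ up to $O(\delta_t^{p+1})$. Ternary increments satisfy $(\E\Delta^4)^2=\E\Delta^2\,\E\Delta^6$, which gives $9=15$ if $p>2$. Binary increments satisfy $\E\Delta^4=(\E\Delta^2)^2$, which gives $3=1$ if $p>1$.
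\end{proof}

\section{Related Work}\label{sec:related}

The closest work is~\cite{duffield}, from which we take the model of computation. Mensch et al.~\cite{mensch} adapt that first-order scheme to stochastic gradients. The skew-symmetric scheme of~\cite{iguchi} has weak order 1 for one-sided Lipschitz drift and diagonal diffusion, and is not confined to a lattice. Table~\ref{tab} compares the guarantees.

Markov chains on grids are classical~\cite{kushner,bourabee}. Their usual accuracy is at most quadratic in the mesh, which corresponds to order 1 under~\eqref{eq:dx}. Cosentino, Oberhauser and Abate~\cite{cosentino} match two moments on a lattice by recombination, allowing longer jumps. Reisinger~\cite{reisinger} shows that correlations can force Markov chain approximations to be non-local. Higher orders are known in special settings, such as three-point increments for Brownian motion~\cite{kloeden} and binomial trees tuned to a Black--Scholes payoff~\cite{leisen,joshi}. We know of no earlier walk of arbitrary weak order on a lattice of spacing $\Theta(\sqrt{\delta_t})$ for general hypoelliptic SDEs.

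Off the lattice, the methods of Kusuoka~\cite{kusuoka} and Lyons and Victoir~\cite{lyons} reach every order, and our nodes $y_k$ come from them. Recombination~\cite{litterer,ma} reduces the number of such nodes by selecting among them. Extrapolation and random grids~\cite{talay,alfonsi} raise the order through signed combinations, which estimate expectations but do not produce samples.

We also borrow several ideas. The update~\eqref{eq:prob} is a randomised form of first-order sigma-delta modulation~\cite{daubechies}. Correcting moments for rounding goes back to Sheppard~\cite{sheppard}. Moving nodes along gradients of polynomials is used in the construction of spherical designs~\cite{bondarenko}. Our Markov inequality is a discrete relative of the Kusuoka--Stroock gradient bounds~\cite{ks}. The cut-off at a large radius is in the spirit of~\cite{milstein}. Our contribution is the Markov inequality on the moving nodes~\eqref{eq:nodes}, and its use to remove the lattice bias at every step of a binary walk.

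\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
\textbf{Method}&\textbf{Weak order}&\textbf{Increments}&\textbf{Diffusion matrix}\\
\hline
Cubature on Wiener space~\cite{lyons}&any&real&any\\
Skew-symmetric~\cite{iguchi}&1&real&diagonal, positive\\
LRW~\cite{duffield}&1&ternary or binary&diagonal, $\sigma^2\ge\delta_x|f|$\\
\hline
Theorem~\ref{thm:main}&any&binary&any satisfying (H)\\
Theorem~\ref{thm:general}&1&binary&any\\
\hline
\end{tabular}
\caption{\textbf{Guarantees for smooth coefficients}, under the growth assumptions of each work.}\label{tab}
\end{table}

\section{Advantages of the Walk}\label{sec:adv}

\subsection{Bounded Work and No Derivatives}\label{sec:cost}

Each $V_Ix$ in~\eqref{eq:nodes} is a polynomial in derivatives of $f,\sigma$ of order at most $L$. To avoid computing these, interpolate $f,\sigma$ by polynomials of total degree $3L$ at the points
\[
(z+\delta_x\alpha,\ s+\delta_t\alpha_0),\qquad(\alpha,\alpha_0)\in\mathbb N_0^{d+1},\quad|\alpha|+\alpha_0\le3L,
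\]
and compute $c_I$ from the interpolants. Interpolation reproduces the Taylor polynomial of degree $3L$. The Taylor remainder at these points is $O(\delta_t^{(3L+1)/2})$, and taking $L$ derivatives of its interpolant loses at most a factor $O(\delta_t^{-L})$. Hence, for some $C,\mu$,
\begin{equation}\label{eq:cI}
|c_I(z,s)-V_Ix(z,s)|\le C(1+|z|)^\mu\rho^L .
\end{equation}
The proofs use only~\eqref{eq:cI}. A fixed number of coefficient evaluations per block therefore suffices, all at lattice points if $o=X(0)$. Over $N$ steps this makes $O(N^{1/(r+1)})$ evaluations.

For fixed $p,r$, both $K\le2\dim\mathcal A$ and $\dim\mathcal P_m$ are polynomial in $q$ and $d$. When $P$ is a monomial, each expectation in $\mathcal E(u)P$ factorises over the coordinates into sums of at most four terms. The number of real arithmetic operations per step is thus polynomial in $d,q$ and bounded independently of $\delta_t$. A sample with weak error $\epsilon$ costs $O(\epsilon^{-1/p})$ steps, compared with $O(\epsilon^{-1})$ in~\cite{duffield}.

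\subsection{Degenerate Noise and Non-Lipschitz Drifts}

Consider underdamped Langevin dynamics,
\[
dx=v\,dt,\qquad dv=-(\nabla U(x)+v)\,dt+\sqrt2\,dw,
\]
where $U$ is smooth with bounded Hessian and polynomially growing derivatives. The constraint $\sigma^2\ge\delta_x|f|$ of~\cite{duffield} fails in the position coordinates for every stepsize. The fields $V_a$ and $[V_0,V_a]$ are constant and span the state space, so Theorem~\ref{thm:main} applies with $r=3$.

For an example in $\R^3$, take $\sigma_1=(1,0,-x_2)$, $\sigma_2=(0,1,x_1)$ and $f=-|x|^2x$. The diffusion is non-diagonal, unbounded and of rank two, and the drift is cubic. Since $[V_1,V_2]=2\partial_3$, the theorem applies with $r=2$.

\section{Discussion}\label{sec:disc}

Under H\"ormander's condition, one-bit increments and a lattice of spacing $\Theta(\sqrt{\delta_t})$ place no limit on the weak order. For walks with memory, this answers the questions on higher order and dense diffusion raised in~\cite{duffield}.

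\subsection{Limitations}

The results are asymptotic, and we report no experiments. The probabilities are much more expensive to compute than those of the original LRW, and we assume that they are computed exactly. We do not track the dependence of $C$, $\eta$ and $\delta_0$ on the order or the dimension. The test function needs $2p(r+1)+2$ derivatives, and the estimate concerns one-time marginals.

Theorem~\ref{thm:barrier} and Corollary~\ref{cor:iff} concern estimates that, like~\eqref{eq:main}, hold for every lattice origin and down to polynomially small times. They do not exclude high order at one fixed time or on a specially aligned lattice.

\subsection{Future Work}

Natural next questions are whether~\eqref{eq:main} has a version that is uniform in time, how few derivatives of $\varphi$ suffice, and how cheaply the case $p=2$ can be implemented for Langevin dynamics.

\begin{thebibliography}{99}
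\bibitem{duffield} S. Duffield, M. Aifer, D. Melanson, Z. Belateche and P. J. Coles, Lattice random walk discretisations of stochastic differential equations, arXiv:2508.20883.
\bibitem{lyons} T. Lyons and N. Victoir, Cubature on Wiener space, Proc. R. Soc. Lond. A 460 (2004).
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer (1983).
\bibitem{mensch} Z. Mensch, L. Holdijk, S. Duffield, M. Aifer, P. J. Coles, M. Welling and M. C. N. Cheng, Robust stochastic gradient posterior sampling with lattice based discretisation, arXiv:2602.15925.
\bibitem{iguchi} Y. Iguchi, S. Livingstone, N. N\"usken, G. Vasdekis and R.-Y. Zhang, Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: an unadjusted Barker algorithm, arXiv:2405.14373.
\bibitem{kushner} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer (2001).
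\bibitem{bourabee} N. Bou-Rabee and E. Vanden-Eijnden, Continuous-time random walks for the numerical solution of stochastic differential equations, Mem. Amer. Math. Soc. 256 (2018).
\bibitem{cosentino} F. Cosentino, H. Oberhauser and A. Abate, Markov chain approximations to stochastic differential equations by recombination on lattice trees, arXiv:2111.03497.
\bibitem{reisinger} C. Reisinger, The non-locality of Markov chain approximations to two-dimensional diffusions, arXiv:1605.06348.
\bibitem{kloeden} P. E. Kloeden and E. Platen, \emph{Numerical Solution of Stochastic Differential Equations}, Springer (1992).
\bibitem{leisen} D. Leisen and M. Reimer, Binomial models for option valuation: examining and improving convergence, Appl. Math. Finance 3 (1996).
\bibitem{joshi} M. S. Joshi, Achieving higher order convergence for the prices of European options in binomial trees, Math. Finance 20 (2010).
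\bibitem{kusuoka} S. Kusuoka, Approximation of expectation of diffusion processes based on Lie algebra and Malliavin calculus, Adv. Math. Econ. 6 (2004).
\bibitem{litterer} C. Litterer and T. Lyons, High order recombination and an application to cubature on Wiener space, Ann. Appl. Probab. 22 (2012).
\bibitem{ma} Y. Ma and S. Ninomiya, A high-order recombination algorithm with adaptive scale selection for weak approximation of stochastic differential equations, arXiv:2611.15564.
\bibitem{talay} D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, Stoch. Anal. Appl. 8 (1990).
\bibitem{alfonsi} A. Alfonsi and V. Bally, A generic construction for high order approximation schemes of semigroups using random grids, Numer. Math. 148 (2021).
\bibitem{daubechies} I. Daubechies and R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, Ann. of Math. 158 (2003).
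\bibitem{sheppard} W. F. Sheppard, On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale, Proc. London Math. Soc. 29 (1898).
\bibitem{bondarenko} A. Bondarenko, D. Radchenko and M. Viazovska, Optimal asymptotic bounds for spherical designs, Ann. of Math. 178 (2013).
\bibitem{ks} S. Kusuoka and D. Stroock, Applications of the Malliavin calculus, Part III, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 34 (1987).
\bibitem{milstein} G. N. Milstein and M. V. Tretyakov, Numerical integration of stochastic differential equations with nonglobally Lipschitz coefficients, SIAM J. Numer. Anal. 43 (2005).
\bibitem{sv} D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, Proc. Sixth Berkeley Symp., Vol. III (1972).
\bibitem{friz} P. K. Friz and N. B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press (2010).
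\bibitem{nagano} T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, J. Math. Soc. Japan 18 (1966).
\end{thebibliography}

\appendix

\section{Weak Convergence}\label{app:weak}

We prove Theorem~\ref{thm:main}. After five lemmas we check that the walk is feasible, and then bound its local and global weak errors.

\paragraph*{Conventions.}
Put $\delta=\sqrt{\delta_t}$ and assume $2\tau\le1$. From~\eqref{eq:params},
\begin{equation}\label{eq:scales}
\delta\le\rho^{r+1}\le C\delta,\qquad\rho/B=\delta^2/\rho\le\delta\rho,\qquad\rho^{m+1}\le C\tau\delta_t^p .
\end{equation}
For a base point $(z,s)$ with $s\le T$, the symbol $\Lambda$ denotes a quantity $C(1+|z|)^\mu\ge1$. The constants $C,\mu$ depend only on $f,\sigma,T,r,p,\kappa$ and may change from line to line. Only finitely many such quantities occur. Let $\mu_0\ge1$ bound their exponents, and set $\eta=1/(2\mu_0)$.

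Call $z$ \emph{admissible} if $|z|\le\rho^{-\eta}+1$. For admissible $z$ we have $\Lambda\rho\le C\rho^{1/2}$. By decreasing $\delta_0$ we may therefore assume that $\Lambda\rho$ is below any fixed constant. Base points in Lemmas~\ref{lem:exp}--\ref{lem:shift} are admissible.

We write $|g|_l$ for the largest absolute value of a partial derivative of $g$ of order at most $l$ on $\{|x-z|\le1\}\times[s,s+2\tau]$.

\paragraph*{Generator.}
The space-time generator is $\mathcal L=V_0+\frac12\sum_{a\ge1}V_a^2$. Let $\Pi_{s,t}\varphi(x)=\E[\varphi(X^{s,x}(t))]$, where $X^{s,x}$ starts from $x$ at time $s$. Integrating~\eqref{eq:mono} with $\xi=x$ along the segment from $0$ to $x$ gives $x\cdot f+b|\sigma|^2\le C_b(1+|x|^2)$ for every $b>0$. Consequently
\begin{equation}\label{eq:lyap}
\mathcal LW_b\le C_bW_b,\qquad W_b(x)=(1+|x|^2)^b,\quad b\ge1 .
\end{equation}
So the solution does not explode, and $\Pi_{s,t}W_b\le C_bW_b$. The next lemma is standard; compare~\cite{iguchi}.

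\begin{lemma}\label{lem:reg}
For all $l,\nu$ there are $C,\nu'$ such that $\|\Pi_{s,t}\varphi\|_{l,\nu'}\le C\|\varphi\|_{l,\nu}$ for $0\le s\le t\le T$.
\end{lemma}
\begin{proof}
Consider $dZ=(A_0Z+H_0)\,dt+\sum_a(A_aZ+H_a)\,dw^a$, where the adapted matrices $A_0,A_a$ satisfy~\eqref{eq:mono} in place of $\nabla f,\nabla\sigma_a$. For $b\ge1$, It\^o's formula and Young's inequality bound the drift of $|Z|^{2b}$ by $C(|Z|^{2b}+\sum_{a\ge0}|H_a|^{2b})$. Localisation and Gronwall's lemma give
\begin{equation}\label{eq:lin}
\sup_t\E|Z(t)|^{2b}\le C\Big(\E|Z(s)|^{2b}+\sum_{a\ge0}\sup_t\E|H_a(t)|^{2b}\Big).
\end{equation}
The difference $X^{s,x}-X^{s,x'}$ solves such an equation with $H=0$, since averaged Jacobians satisfy~\eqref{eq:mono} by convexity. Thus $x\mapsto X^{s,x}(t)$ is Lipschitz in every $L^{2b}$.

Each formal derivative $\partial_x^\alpha X^{s,x}$, $|\alpha|\ge1$, also solves such an equation. Its forcing is polynomial in lower derivatives of $X^{s,x}$ and in derivatives of the coefficients. By induction, its moments are polynomially bounded in $x$. A difference quotient with increment $\varepsilon$, minus the next formal derivative, solves such an equation with zero initial value. By Taylor's formula and induction, its forcing is $O(\varepsilon)$ in every $L^{2b}$. So by~\eqref{eq:lin} the formal derivatives are derivatives in $L^{2b}$. The chain rule and H\"older's inequality finish the proof.
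\end{proof}

\paragraph*{Cubature.}
Define the brackets $e_{[J]}\in\mathcal A$ in the same way as $V_{[J]}$.

\begin{lemma}\label{lem:cub}
A formula~\eqref{eq:cub} exists with $K\le2\dim\mathcal A$. For any such formula, any nonempty word $J\ne(0)$, any $k'$ and any $\theta\in[0,1]$, there are numbers $M_{kl}$, bounded uniformly in $\theta$, with
\begin{equation}\label{eq:diff}
S_{kk'}(\theta)\,e_{[J]}=\sum_lM_{kl}\,S_{lk'}(\theta),\qquad 1\le k\le K.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal S=\operatorname{span}\Sigma$. The truncated signature of $(t,w)$ solves $dS=S(e_0\,dt+\sum_ae_a\circ dw^a)$ with $S(0)=1$. Its It\^o form shows that $\E S(1)$ is the exponential in~\eqref{eq:cub}. The support theorem~\cite{sv,friz} states that the support of the law of $S(1)$ is the closure of the set of endpoints obtained from piecewise linear drivers. That set is $\Sigma$.

The mean of an integrable law lies in the relative interior of the convex hull of its support. Hence $\E S(1)$ lies in the relative interior of $\operatorname{conv}\Sigma$. Choose a basis of $\mathcal S$ from $\Sigma$ and let $\bar S$ be its average. For small $\varepsilon>0$ we have $(\E S(1)-\varepsilon\bar S)/(1-\varepsilon)\in\operatorname{conv}\Sigma$. By Carath\'eodory's theorem this point is a convex combination of at most $\dim\mathcal S$ elements of $\Sigma$. Together with the basis, they give~\eqref{eq:cub}.

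Now let $\mathfrak i=\operatorname{span}\{e_{[J]}:J\ne(0)\}$. We claim that $\mathcal S\,\mathfrak i\subset\mathcal S$. For a fixed number of factors, the product~\eqref{eq:sig} is polynomial in $(t_i,b_i)$. A linear functional that vanishes on $\Sigma$ therefore vanishes on all such products with $\sum_it_i=1$, even if some $t_i\le0$. Hence
\[
\mathcal S\,\exp(te_0)\exp(be_a)\exp(-te_0)\subset\mathcal S\qquad(t,b\in\R,\ a\ge1).
\]
Differentiating at $b=t=0$ gives $\mathcal S\,(\ad e_0)^le_a\subset\mathcal S$ for all $l\ge0$ and $a\ge1$. The set $\{A:\mathcal SA\subset\mathcal S\}$ is an algebra, so it contains the Lie algebra generated by the elements $(\ad e_0)^le_a$. That Lie algebra contains $e_a$ and $[e_a,e_0]$ for $a\ge1$, and is stable under $\ad e_0,\dots,\ad e_q$. It therefore contains $\mathfrak i$, which proves the claim.

Put $G=D_\theta S_{k'}$ and $\omega=\sqrt{1+\theta-\theta^2}\ge1$. The space $\mathfrak i$ is stable under dilations and under $\ad e_0,\dots,\ad e_q$, hence under conjugation by $G$. So $A=D_{1/\omega}(Ge_{[J]}G^{-1})$ lies in $\mathfrak i$, and it is bounded in $\theta$. By the claim and the spanning property, $S_kA=\sum_lM_{kl}S_l$ with bounded $M_{kl}$. Apply $D_\omega$ and multiply on the right by $G$ to obtain~\eqref{eq:diff}.
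\end{proof}

\paragraph*{One-block expansion.}
By~\eqref{eq:nodes} and~\eqref{eq:cI}, all nodes lie within $\Lambda\rho$ of $z$, and they are $\Lambda\rho$-Lipschitz in $\theta$.

\begin{lemma}\label{lem:exp}
Let $S=S_{kk'}(\theta)$, $0\le l\le L$ and $g\in C^{l+1}$. Then
\[
g\big(y_{kk'}(\theta),s+(1+\theta)\tau\big)=\sum_{\|I\|\le l}\rho^{\|I\|}S^I\,V_Ig(z,s)+O\big(\Lambda\rho^{l+1}|g|_{l+1}\big).
\]
\end{lemma}
\begin{proof}
The element $S$ is the signature of a piecewise linear path of duration $1+\theta$. Scale its time component by $\varepsilon^2$ and its other components by $\varepsilon$. For small $\varepsilon\ge0$, let $Y(\varepsilon)$ be the endpoint of the ordinary differential equation that it drives along $V_0,\dots,V_q$ from $(z,s)$. Repeated use of the fundamental theorem of calculus gives
\begin{equation}\label{eq:chen}
g(Y(\varepsilon))=\sum_{\|I\|\le l}\varepsilon^{\|I\|}S^IV_Ig(z,s)+O(\varepsilon^{l+1})\qquad(\varepsilon\to0).
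\end{equation}
Taking $g=x$ and $l=L$ shows that $Y(\varepsilon)$ agrees up to $O(\varepsilon^{L+1})$ with the polynomial curve
\[
\hat Y(\varepsilon)=\Big(\sum_{\|I\|\le L}\varepsilon^{\|I\|}S^IV_Ix(z,s),\ s+(1+\theta)\varepsilon^2\Big).
\]
So the sum in~\eqref{eq:chen} is the Taylor polynomial of $g\circ\hat Y$ at $0$. On $[0,\rho]$, the derivative of $g\circ\hat Y$ of order $l+1$ is at most $\Lambda|g|_{l+1}$. Apply Taylor's theorem at $\varepsilon=\rho$. By~\eqref{eq:cI}, the spatial part of $\hat Y(\rho)$ is within $\Lambda\rho^{L+1}$ of $y_{kk'}(\theta)$, which finishes the proof.
\end{proof}

Put $t=s+(1+\theta)\tau$. By~\eqref{eq:cub},
\[
\sum_{k,k'}\lambda_k\lambda_{k'}S_{kk'}(\theta)=\exp\Big((1+\theta)\big(e_0+\tfrac12\textstyle\sum_{a\ge1}e_a^2\big)\Big).
\]
Hence, for odd $l\le L$, Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:avg}
\sum_{k,k'}\lambda_k\lambda_{k'}\varphi(y_{kk'}(\theta))=\sum_{i=0}^{(l-1)/2}\frac{(t-s)^i}{i!}\mathcal L^i\varphi(z,s)+O\big(\Lambda\rho^{l+1}|\varphi|_{l+1}\big).
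\end{equation}

\paragraph*{Markov inequality.}
This is the only step that uses (H) directly. Fix $k'$ and $\theta$, and write $Y_k=y_{kk'}(\theta)$ and $\mathcal N(P)=\max_k|P(Y_k)|$.

\begin{lemma}\label{lem:markov}
For all $P\in\mathcal P_m$ and $1\le i\le d$ we have $\mathcal N(\partial_iP)\le\Lambda\rho^{-r}\mathcal N(P)$.
\end{lemma}
\begin{proof}
Let $[P]=\max_\alpha|\partial^\alpha P(z)|$. Define a linear functional on $\mathcal A$ by
\[
\ell(A)=\sum_{\|I\|\le L}\rho^{\|I\|}A^I\,V_IP(z,s).
\]
Let $J\ne(0)$ have weight between $1$ and $r$. Apply Lemma~\ref{lem:exp} to $P$ with $l=L$, and to $V_{[J]}P$ with $l=L-\|J\|$. This gives
\begin{align*}
P(Y_k)&=\ell\big(S_{kk'}(\theta)\big)+O(\Lambda\rho^{L+1}[P]),\\
\rho^{\|J\|}V_{[J]}P(Y_k,t)&=\ell\big(S_{kk'}(\theta)e_{[J]}\big)+O(\Lambda\rho^{L+1}[P]).
\end{align*}
By~\eqref{eq:diff}, the second line equals $\sum_lM_{kl}P(Y_l)+O(\Lambda\rho^{L+1}[P])$. Condition (H) at $(Y_k,t)$ with $\xi=\nabla P(Y_k)$ now yields
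\begin{equation}\label{eq:pre}
\mathcal N(\partial_iP)\le\Lambda\rho^{-r}\big(\mathcal N(P)+\rho^{L+1}[P]\big).
\end{equation}

It remains to absorb the last term. Since $[\partial_iP]\le[P]$, iterating~\eqref{eq:pre} gives
\[
\mathcal N(\partial^\alpha P)\le\Lambda\rho^{-rm}\big(\mathcal N(P)+\rho^{L+1}[P]\big),\qquad|\alpha|\le m .
\]
Expanding $P$ about $Y_1$, which is within distance $1$ of $z$, shows that $[P]\le C\max_\alpha\mathcal N(\partial^\alpha P)$. As $L=rm$, we obtain
\[
[P]\le\Lambda\rho^{-L}\mathcal N(P)+\Lambda\rho\,[P].
\]
With $\Lambda\rho\le\frac12$ this gives $\rho^{L+1}[P]\le2\Lambda\rho\,\mathcal N(P)\le\mathcal N(P)$. Substitute this into~\eqref{eq:pre}.
\end{proof}

\paragraph*{Moments after rounding.}
We keep the nodes $Y_k=y_{kk'}(\theta)$.

\begin{lemma}\label{lem:shift}
Suppose that $|\zeta_k|\le C\delta$ and $|\E\zeta_k|\le\Lambda\rho\delta$ for all $k$. Then $u=\Shift_n(Y,\zeta)$ is well defined for every $n$, it satisfies $|u_k|\le\Lambda\rho\delta$, and for $\varphi\in C^{m+1}$,
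\[
\Big|\sum_k\lambda_k\Big(\E\,\varphi\big(\Rd_n(Y_k+\zeta_k+u_k)\big)-\varphi(Y_k)\Big)\Big|\le\Lambda\rho^{m+1}|\varphi|_{m+1}.
\]
\end{lemma}
\begin{proof}
Put $\langle Q,P\rangle=\sum_k\lambda_k\nabla Q(Y_k)\cdot\nabla P(Y_k)$ and $\|P\|^2=\langle P,P\rangle$. The weights are fixed and positive, so Lemma~\ref{lem:markov} gives
\begin{equation}\label{eq:higher}
|\partial^\alpha P(Y_k)|\le C(\Lambda\rho^{-r})^{|\alpha|-1}\|P\|,\qquad1\le|\alpha|\le m .
\end{equation}
In particular, $\langle\cdot,\cdot\rangle$ is an inner product on $\mathcal P_m$ modulo constants. The functional $\mathcal E(u)$ vanishes on constants. Thus~\eqref{eq:iter} has a solution, unique up to a constant, and $\|Q\|$ equals the dual norm $\|\mathcal E(u)\|_*$.

Let $g_k(x)=P(x)-P(Y_k)-\nabla P(Y_k)\cdot(x-Y_k)$. Rounding is unbiased, so
\begin{equation}\label{eq:split}
\mathcal E(u)P=\sum_k\lambda_k\nabla P(Y_k)\cdot(\E\zeta_k+u_k)+\sum_k\lambda_k\,\E\,g_k\big(\Rd_n(Y_k+\zeta_k+u_k)\big).
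\end{equation}
When $|u_k|\le\delta$, every cell of $\Gamma_n$ involved lies within $C\delta$ of $Y_k$. In that region, \eqref{eq:higher} and $\delta\rho^{-r}\le\rho$ give
\[
|\nabla g_k|\le\Lambda\rho\|P\|,\qquad|g_k|\le\Lambda\rho\delta\|P\|.
\]
The map $v\mapsto\E\,g_k(\Rd_n(v))$ is the continuous piecewise multilinear interpolant of $g_k$. In each cell, its partial derivatives are averages of those of $g_k$ along edges. Hence, on $\{\max_k|u_k|\le\delta\}$, the second sum in~\eqref{eq:split} is bounded by $\Lambda\rho\delta\|P\|$ and is Lipschitz in $u$ with constant $\Lambda\rho\|P\|$.

Let $u^{(i)}$ be the iterates. The first sum in~\eqref{eq:split} vanishes at $u^{(0)}$, so $\|\mathcal E(u^{(0)})\|_*\le\Lambda\rho\delta$. Each iteration moves the $u_k$ by at most $C\|\mathcal E(u^{(i)})\|_*$, and changes the first sum by exactly $-\mathcal E(u^{(i)})P$. The new defect is therefore the change in the second sum. As long as the iterates stay in $\{\max_k|u_k|\le\delta\}$, this gives
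\[
\|\mathcal E(u^{(i+1)})\|_*\le\Lambda\rho\,\|\mathcal E(u^{(i)})\|_* .
\]
By induction, $\|\mathcal E(u^{(i)})\|_*\le\delta(\Lambda\rho)^{i+1}$ and $|u_k^{(i)}|\le C\Lambda\rho\delta\le\delta$. After $m$ iterations we have $\|\mathcal E(u)\|_*\le\Lambda\rho^{m+1}$.

Finally, let $P$ be the Taylor polynomial of $\varphi$ at $z$ of degree $m$. Then $\|P\|\le C|\varphi|_{m+1}$. All points involved are within $\Lambda\rho$ of $z$, where $|\varphi-P|\le\Lambda\rho^{m+1}|\varphi|_{m+1}$. The estimate follows.
\end{proof}

Apply the lemma first with $\theta=0$ and $\zeta=0$. It shows that the errors in~\eqref{eq:uz} satisfy $|\zeta_k|\le C\delta$ and $|\E\zeta_k|=|u_k|\le\Lambda\rho\delta$. It therefore applies again to the shifts $\tilde u$ in~\eqref{eq:target}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta_0$ small enough that $|X(0)|\le\rho^{-\eta}$. Let $\mathcal F_j$ be generated by $z_0,\dots,z_j$ and $k_0,\dots,k_{j-1}$.

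\smallskip\noindent\emph{Feasibility.}
We show by induction on $j$ that consecutive targets in block $j$ differ by at most $\delta_x$ in each coordinate. Given $\mathcal F_j$ and $k_j$, these targets are deterministic and $x_{jB}$ has the law of $\Rd_{jB}(v_{j,0})$. Lemma~\ref{lem:track} then gives
\begin{equation}\label{eq:law}
x_{jB+i}\sim\Rd_{jB+i}(v_{j,i})\quad\text{given }\mathcal F_j,k_j,\qquad0\le i\le B .
\end{equation}

In block $0$ the targets move by at most $\Lambda\rho/B\le\Lambda\rho\delta$ per step. In blocks $j>j_*$ they are constant, and $z_{j+1}=z_j$ because $B$ is even.

Let $1\le j\le j_*$ and use the notation of~\eqref{eq:target}. By~\eqref{eq:law} for block $j-1$ we have $|z_j-y_k|\le C\delta$. So $|z_j-z_{j-1}|\le1$, and both anchors are admissible. The curve
\[
h(\theta)=z_j+y_{kk'}(\theta)-y_k
\]
is $\Lambda\rho$-Lipschitz, and $|v_{j,i}-h(i/B)|\le\Lambda\rho\delta$ for $0\le i<B$.

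The same bound holds for $i=B$. To see this, apply Lemma~\ref{lem:exp} with $\theta=0$, $g=V_Ix$ and $l=L-\|I\|$. Since $S_kS_{k'}=S_{kk'}(1)$, summing over $I$ gives
\[
y_k+\sum_{1\le\|I\|\le L}\rho^{\|I\|}S_{k'}^I\,V_Ix(y_k,s_j)=y_{kk'}(1)+O(\Lambda\rho^{L+1}).
\]
Replacing $y_k$ by $z_j$ inside the sum changes it by $O(\Lambda\rho\delta)$. The sum then equals $v_{j,B}-z_j$ up to $O(\Lambda\rho\delta+\Lambda\rho^{L+1})$. As $L\ge r+1$, we have $\rho^L\le C\delta$. Therefore $|v_{j,B}-h(1)|\le\Lambda\rho\delta$.

By~\eqref{eq:scales}, all consecutive targets differ by at most $\Lambda\rho\delta\le\delta/\kappa$. This completes the induction.

\smallskip\noindent\emph{Local weak error.}
Let $n=(j+1)B+i$ with $0\le i<B$, and put $\theta=i/B$ and $t=n\delta_t\le T$. Work on the event $\{j<j_*\}\in\mathcal F_j$, with base point $(z_j,s_j)$.

Condition on $\mathcal F_j$, $k_j=k$ and $k_{j+1}=k'$. By~\eqref{eq:law}, $z_{j+1}$ has the law of $\Rd_0(y_k+u_k)$, so $z_{j+1}-y_k$ has the law of $\zeta_k$. This describes $x_n$ when $i=0$. When $i>0$, the shift $\tilde u$ does not depend on the realised value of $z_{j+1}$. Hence $x_n$ has the law of $\Rd_n(y_{kk'}(\theta)+\zeta_k+\tilde u_k)$. In both cases, Lemma~\ref{lem:shift} applied for each $k'$ gives
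\begin{equation}\label{eq:cond}
\E[\varphi(x_n)\mid\mathcal F_j]=\sum_{k,k'}\lambda_k\lambda_{k'}\varphi(y_{kk'}(\theta))+O\big(\Lambda\rho^{m+1}|\varphi|_{m+1}\big).
\end{equation}
Expand the sum by~\eqref{eq:avg} with $l=m$. Dynkin's formula, iterated $(m+1)/2$ times, gives the same expansion for $\Pi_{s_j,t}\varphi(z_j)$. Its remainder is at most $C\tau^{(m+1)/2}$ times the supremum over time of $\E|\mathcal L^{(m+1)/2}\varphi|$ along the solution. The moment bounds on $X$ and~\eqref{eq:scales} therefore give, for some $b$ depending on $\nu$,
\begin{equation}\label{eq:local}
\big|\E[\varphi(x_n)\mid\mathcal F_j]-\Pi_{s_j,t}\varphi(z_j)\big|\le C\,\|\varphi\|_{m+1,\nu}\,W_b(z_j)\,\tau\delta_t^p\qquad\text{on }\{j<j_*\}.
\end{equation}

\smallskip\noindent\emph{Moments of the anchors.}
For every $b\ge1$ we have $|W_b|_{m+1}\le C_bW_b(z)$. Use~\eqref{eq:cond} with $i=0$, then~\eqref{eq:avg} with $l=3$, and then~\eqref{eq:lyap}. On $\{j<j_*\}$ this gives
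\[
\E[W_b(z_{j+1})\mid\mathcal F_j]\le(1+C_b\tau+C_b\Lambda\rho^4)\,W_b(z_j)\le(1+C_b'\tau)\,W_b(z_j).
\]
Here $\Lambda$, and hence $\eta$, does not depend on $b$. For $s_j\le T$ it follows that
\begin{equation}\label{eq:mom}
\E\,W_b(z_{j\wedge j_*})\le C_b,\qquad\Prob[j_*\le j]\le C_b\,\rho^{2b\eta}.
\end{equation}

\smallskip\noindent\emph{Global weak error.}
Let $t=n\delta_t\in[\tau,T]$, and define $j\ge0$ by $(j+1)B\le n<(j+2)B$. Put $\psi_l=\Pi_{s_l,t}\varphi$. Then $\psi_0(z_0)=\E\varphi(X(t))$ and $\psi_l=\Pi_{s_l,s_{l+1}}\psi_{l+1}$. Telescoping gives
\begin{align}
\E\varphi(x_n)-\psi_0(z_0)={}&\sum_{l<j}\E\big[\mathbf 1_{l<j_*}\big(\psi_{l+1}(z_{l+1})-\psi_l(z_l)\big)\big]
+\E\big[\mathbf 1_{j<j_*}\big(\varphi(x_n)-\psi_j(z_j)\big)\big]\nonumber\\
&+\E\big[\mathbf 1_{j_*\le j}\big(\varphi(x_n)-\psi_{j_*}(z_{j_*})\big)\big].\label{eq:tele}
\end{align}
By Lemma~\ref{lem:reg}, $\|\psi_l\|_{m+1,\nu'}\le C\|\varphi\|_{m+1,\nu}$ for some $\nu'\ge\nu$. The first line of~\eqref{eq:tele} has at most $T/\tau$ terms. By~\eqref{eq:local} and~\eqref{eq:mom}, each is at most $C\|\varphi\|_{m+1,\nu}\tau\delta_t^p$ in absolute value.

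On $\{j_*\le j\}$, both $|x_n|$ and $|z_{j_*}|$ are at most $\rho^{-\eta}+3$. The last term is therefore bounded by $C_b\|\varphi\|_{m+1,\nu}\rho^{\eta(2b-\nu')}$. For $b$ large enough this is $O(\|\varphi\|_{m+1,\nu}\delta_t^p)$. No constant depends on $o$, and~\eqref{eq:main} follows.
\end{proof}

\section{Without H\"ormander's Condition}\label{app:deg}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use~\eqref{eq:params} with $r=p=1$, and omit all shifts. For $j\le j_*$, let $z_{j+1}$ be a nearest point of $\delta_t^2\Z^d$ to the node $y_{k_j}$ at $(z_j,s_j)$. For $j>j_*$, let $z_{j+1}=z_j$. Set $v_{j,B}=z_{j+1}$, and define the other targets as before.

The bounds on consecutive targets in the feasibility step used only Lemma~\ref{lem:exp}, the size of the shifts and $|z_j-y_k|\le C\delta$. They therefore still hold. The targets now depend only on the labels, and $v_{j,B}=v_{j+1,0}$. So Lemma~\ref{lem:track} gives $x_{jB+i}\sim\Rd_{jB+i}(v_{j,i})$ conditionally on all the labels.

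Rounding an anchor moves it by $O(\delta_t^2)=O(\rho^{m+1})$, since $m=5$ and $\delta_t\le\rho^4$. Hence~\eqref{eq:cond} and~\eqref{eq:local} hold at $\theta=0$ with $z_{j+1}$ in place of $x_n$, and~\eqref{eq:mom} follows as before. For $x_n$ itself, unbiasedness gives $|\E\varphi(\Rd_n(v))-\varphi(v)|\le C\delta_t|\varphi|_2$. Thus~\eqref{eq:local} holds for $x_n$ with $\delta_t$ in place of $\tau\delta_t^p$. This weaker bound is needed for only one term of~\eqref{eq:tele}, so the total error is $O(\delta_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Nagano's theorem~\cite{nagano} states that a Lie algebra of real analytic vector fields has an integral manifold through every point. Its tangent space, at each of its points, is the span of the algebra there. The Lie algebra generated by $V_0,\dots,V_q$ has rank $d_0+1$ at $(X(0),0)$. So there are a space-time neighbourhood $\mathcal U$ of this point and a smooth submersion $g:\mathcal U\to\R^{d-d_0}$ such that $g(X(0),0)=0$ and $V_0,\dots,V_q$ are tangent to $\{g=0\}$. By the Stratonovich form of~\eqref{eq:sde} and pathwise uniqueness, $g(X(t),t)=0$ until $(X(t),t)$ leaves $\mathcal U$.

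On $\{g=0\}$ we have $V_0g=0$, so $\partial_tg$ lies in the range of $\nabla_xg$. Hence $\nabla_xg$ has full rank there. By the implicit function theorem, there is a ball $\mathcal B$ centred at $X(0)$ such that, uniformly for small $t$,
\[
\operatorname{vol}(E_\varepsilon)\le C\varepsilon^{d-d_0},\qquad E_\varepsilon=\{x\in\mathcal B:|g(x,t)|<\varepsilon\}.
\]
If $o$ is uniform in a lattice cell, the expected number of points of $o+\delta_x\Z^d$ in $E_\varepsilon$ is $\operatorname{vol}(E_\varepsilon)/\prod_i\delta_{x,i}$. This is less than $1$ for $\varepsilon=c_1\delta_t^{d/(2(d-d_0))}$ with $c_1$ small. Fix an origin for which the lattice misses $E_\varepsilon$.

Let $\chi:\R^d\to[0,1]$ be smooth, supported in $\mathcal B$, and equal to $1$ on a smaller concentric ball $\mathcal B'$. Put
\[
\varphi=\chi\,|g(\cdot,t)|^2+1-\chi .
\]
Then $\|\varphi\|_{l,0}\le C$ uniformly for small $t$, and $\varphi\ge\varepsilon^2$ on the whole lattice.

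On the other hand, $\varphi(X(t))=0$ unless $X$ has left $\mathcal B'$ by time $t$. The coefficients are bounded on $\mathcal B'$, so the Burkholder--Davis--Gundy inequality bounds the probability of this event by $C_bt^b\le C_b\delta_t^{\gamma b}$ for every $b$. Choose $b$ with $\gamma b>d$. Then, for small $\delta_t$,
\[
\E[\varphi(Y)]-\E[\varphi(X(t))]\ge\tfrac12\varepsilon^2=\tfrac12c_1^2\,\delta_t^{\,d/(d-d_0)} .
\]
Dividing $\varphi$ by $C$ completes the proof.
\end{proof}

\end{document}
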